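\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Beyond Ergodicity in Stochastic Games with Hidden Opponents:\\
Polynomial-Time $\sqrt T$ Regret from Local Structure}
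\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that plays an unknown zero-sum stochastic game along a single trajectory, against an arbitrary opponent whose actions it never sees. The aim is to earn the long-run value of the game with a computationally efficient algorithm. Known guarantees for this criterion require observing the opponent. Even then, they give $\tO(T^{2/3})$ regret unless the game is ergodic or drawn from a prior. Guarantees against hidden opponents are confined to episodic games. We give the first polynomial-time algorithms with $\tO(\sqrt T)$ regret against a hidden opponent that replace ergodicity by a bound $D$ on the span of the bias. They cover two classes of games with $S$ states and $A$ learner actions. In the first, the opponent has a bounded number of actions and the transitions are arbitrary. In the second, each state has a bounded number of successors and the opponent has any number of actions. For the second class the regret is $\tO(DS\sqrt{AT})$, whose dependence on $S$, $A$ and $T$ is optimal. The method has two parts: (i) each state keeps weights on \emph{local guesses} about the bias, and (ii) a planner either finds a potential that enough guesses support at every state, or makes progress at no cost in regret by reweighting the guesses.
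\end{abstract}

\section{Introduction}

Consider an agent that controls a system with $S$ states for $T$ consecutive rounds, with no resets. In each round it picks one of $A$ actions, while an opponent picks one of $B$ actions. The two actions determine the law of the reward and of the next state. The agent does not know these laws and never observes the opponent's action. It wants to earn, on average, at least the value of the game, whatever the opponent does. The opponent may be another agent, or it may stand for disturbances that the state does not record. We ask whether $\tO(\sqrt T)$ regret can be reached in polynomial time.

Online learning in stochastic games goes back to Brafman and Tennenholtz~\cite{BT02}. Wei, Hong and Lu~\cite{WHL17} prove $\tO(\sqrt T)$ regret for ergodic games, in which \emph{every} pair of stationary policies travels quickly between any two states. Under the weaker assumption of finite diameter, their bound is $\tO(T^{2/3})$. Jafarnia-Jahromi, Jain and Nayyar~\cite{JJN24} reach $\tO(\sqrt T)$ under finite diameter, on average over a prior on the game. All these algorithms estimate the transition law of each joint action, so they must see the opponent's moves.

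Hidden opponents have been studied in games played for $K$ episodes of length $H$. Tian, Wang, Yu and Sra~\cite{TWYS21} give an efficient algorithm with $\tO(K^{2/3})$ regret. Appel and Kosoy~\cite{AK25} obtain $\tO(\sqrt K)$ regret in robust MDPs with an inefficient algorithm, and ask whether polynomial time is possible. Liu, Luo, Ratliff and Zhang~\cite{LLRZ26} obtain $\tO(H^{3/2}S\sqrt{AK})$ regret with simultaneous moves. These results do not give $\sqrt T$ regret along a single trajectory. Cutting the trajectory into episodes may lose a constant per episode, so $H$ would have to be of order $\sqrt T$, and the bounds grow polynomially with $H$. Appendix~\ref{app:related} discusses further literature and the origin of the tools we use.

\subsection{Our contribution}

We make no ergodicity, mixing or diameter assumption. We only need the Shapley equation of the game to have a solution whose bias has span at most $D$. Against any adaptive hidden opponent, we prove the following with high probability.
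\begin{itemize}
\item For arbitrary transitions, the regret is $\tO(DS^3AB^2\sqrt T)$ and the running time is $(SAT)^{O(B^2)}$. This is polynomial for every fixed $B$ (Theorem~\ref{th:rank}).
\item If each state has at most $\Gamma$ successors, the regret is $\tO(DS\sqrt{\Gamma AT})$ and the running time is $T^{O(\Gamma)}\mathrm{poly}(S,A)$. Neither depends on $B$, and the transition graph may be unknown (Theorem~\ref{th:sparse}). The dependence of the regret on $S$, $A$ and $T$ is optimal already for $\Gamma=3$ (Proposition~\ref{prop:lower}).
\end{itemize}
Both results improve the exponent $2/3$ of~\cite{WHL17}, with less feedback. They also hold against a stronger benchmark, the value of the game restricted to the actions that the opponent actually used.

To see the difficulty, suppose that the learner keeps an optimistic estimate of the bias. The opponent can lower the payoffs in many small steps, and each step is costly to detect. The learner should therefore be willing to guess below its optimistic estimate, and to recover when a guess is wrong. Exponential weights over all bias vectors would do this, but would take time exponential in $S$.

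We keep a separate table of weights at each state, over guesses of the few numbers that matter there. The tables need not be consistent with one another. Our main observation is that inconsistency is useful. If no potential is supported by all the tables, value iteration exhibits one light set of guesses per state, and \emph{every} bias vector has its correct guess in at least one of these sets. Doubling their weights is then progress, and it takes no interaction with the game.

Our results leave one case open. If $B$ and $\Gamma$ are both large, the regret bounds still hold, but the running time is no longer polynomial. We also do not claim that the linear dependence on $D$ is optimal.

\section{Model and Preliminaries}

Write $[n]=\{1,\dots,n\}$. For each state $s\in[S]$ and actions $a\in[A]$, $b\in[B]$, there is an unknown law $\cM(s,a,b)$ of a reward in $[0,1]$ and a next state. Its mean reward is $r(s,a,b)$, and its vector of transition probabilities is $P(s,a,b)\in\R^S$.

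In round $t$ the learner sees $s_t$ and chooses a distribution $\pi_t$ on $[A]$. The opponent chooses $b_t$, possibly at random, knowing the game, the whole past and $\pi_t$. Then $a_t\sim\pi_t$ and $(r_t,s_{t+1})\sim\cM(s_t,a_t,b_t)$ are drawn. The learner observes only $a_t$, $r_t$ and $s_{t+1}$. We write $\E_t$ for the expectation given everything up to and including $b_t$. The learner knows $T\ge2$, a confidence level $\delta\in(0,1)$, and a number $D\ge1$.

\paragraph{Value Benchmark}
A solution of the Shapley equation with span at most $D$ is a pair $g^\star\in[0,1]$, $u\in[0,D]^S$ such that
\[
g^\star+u(s)=\max_{\mu(\cdot|s)}\ \min_{b}\ \sum_a\mu(a|s)\big(r(s,a,b)+\langle P(s,a,b),u\rangle\big)\qquad\forall s\in[S].
\]
The number $g^\star$ is the long-run value of the game and $u$ is its \emph{bias}. The usual regret is $Tg^\star-\sum_t r_t$.

\paragraph{Empirical Benchmark}
We compete with a benchmark that is at least as large, the analogue of the empirical Nash value of~\cite{LLZR26}. A \emph{certificate} is a triple $(g^\circ,u,\mu)$, with $g^\circ\in[0,1]$, $u\in[0,D]^S$ and $\mu$ a stationary policy, such that
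\begin{equation}\label{eq:cert}
g^\circ+u(s_t)\le\sum_a\mu(a|s_t)\big(r(s_t,a,b_t)+\langle P(s_t,a,b_t),u\rangle\big)\qquad\forall t\in[T].
\end{equation}
It may be chosen after the play. The regret against it is
\[
R_T=Tg^\circ-\sum_{t\in[T]}r_t .
\]
A solution of the Shapley equation gives a certificate with $g^\circ=g^\star$.

\paragraph{Discretization}
Let $N=\lceil\sqrt T\rceil$, $\eps=D/N$ and $\cH=\{0,\dots,N\}^S$. We call the elements of $\cH$ \emph{potentials}. The \emph{rounded bias} of a certificate is the potential $\theta(s)=\lfloor u(s)/\eps\rfloor$. By~\eqref{eq:cert},
\begin{equation}\label{eq:rounded}
\sum_a\mu(a|s_t)\Big(r(s_t,a,b_t)+\eps\big\langle P(s_t,a,b_t),\theta-\theta(s_t)\one\big\rangle\Big)\ge g^\circ-\eps\qquad\forall t\in[T].
\end{equation}

\subsection{Local Structure}

We consider two kinds of structure. The learner knows the parameters below, but not the successors or the subspaces.

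The game has \emph{degree} $\Gamma$ if from each state at most $\Gamma$ states can be reached in one step. It has \emph{rank} $k\le S$ if for all $s,a$ the space
\[
\cL_{s,a}=\mathrm{span}\{P(s,a,b):b\in[B]\}
\]
has dimension at most $k$. A certificate has \emph{support} $q$ if each $\mu(\cdot|s)$ uses at most $q$ actions.

Every game has rank $\min\{B,S\}$. Moreover, a matrix game with at most $B$ columns has an optimal row strategy supported on at most $B$ rows. Applying this at each state, to the columns used there, turns any certificate into one with support $B$ and the same $g^\circ$.

Running times count operations on real numbers. Linear programming and singular value decomposition are treated as polynomial-time primitives.

\section{Our Approach}\label{sec:approach}

The basic unit of our algorithm is a \emph{run}, given in Algorithm~\ref{alg:run}. A run tries to earn a target $g\in[0,1]$ per round for $n$ rounds, and reports failure if it falls too far behind. Within a run, rounds are numbered from $1$.

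A run relies on a \emph{local model}. For each state $s$, this specifies a finite set $\cZ_s$ of \emph{guesses} and, for each potential $h$, a subset $\cO_s(h)\subseteq\cZ_s$ of guesses that are \emph{awake}. Informally, a guess describes the bias as seen from $s$. It is awake if, according to it, $h$ does not undervalue the transitions out of $s$.

Each state keeps positive weights $w_s(z,a)$ on pairs of a guess and an action. We set
\[
\bar w_s=\sum_{z\in\cZ_s}\sum_aw_s(z,a),\qquad
p_s(h)=\frac1{\bar w_s}\sum_{z\in\cO_s(h)}\sum_aw_s(z,a),\qquad
\alpha=\frac1{4S}.
\]
A round has two phases:
\begin{itemize}
\item[\textbf{i)}] \emph{Planning} provides a potential $h_t$ with $p_s(h_t)\ge\alpha$ at every state.
\item[\textbf{ii)}] \emph{Betting} lets the awake guesses at $s_t$ choose the action. They gain or lose weight according to the \emph{score}
\[
Y_t(r,s')=\frac{r-g+\Delta_t(s')}{2D}\in[-1,1],\qquad\text{where }\ \Delta_t(s')=\eps\big(h_t(s')-h_t(s_t)\big).
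\]
\end{itemize}

To handle unknown graphs we allow one exception. Before a round, the local model may mark some next states $s'$ as unexpected, and for these we set $\Delta_t(s')=D$. A round in which such a state is reached is a \emph{surprise}. During a run, the sets $\cO_s(\cdot)$ may change only at the end of a surprise.

The local model also fixes a bonus coefficient $\kappa\ge1$. With $Z=\max_s|\cZ_s|$, let
\[
L=\ln\big(6S^3AZT/\delta\big),\qquad\Lambda=64\,D\kappa S\sqrt{AL}.
\]

\begin{algorithm}[t]
\caption{$\textsc{Run}(g,n)$}\label{alg:run}
\begin{algorithmic}[1]
\State $\eta\gets\min\{S\sqrt{L/(An)},\,1/(4A\kappa)\}$, and $w_s(z,a)\gets1$ for all $s,z,a$
\For{$t=1,\dots,n$}
\State \textbf{Planning:}
\State \quad \textbf{if} $t=1$ or $\min_sp_s(h_{t-1})<\alpha$ \textbf{then} $h_t\gets\textsc{Plan}$ \textbf{else} $h_t\gets h_{t-1}$
\State \textbf{Betting} at $s=s_t$\textbf{:}
\State \quad $\eta_t\gets\eta\alpha/p_s(h_t)$
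\State \quad let $\rho_t$ be the distribution with $\rho_t(a)\propto\sum_{z\in\cO_s(h_t)}w_s(z,a)$
\State \quad $\pi_t(a)\gets(1-2\eta A)\rho_t(a)+2\eta$ for all $a$
\State \quad play $a_t\sim\pi_t$ and observe $r_t,s_{t+1}$
\State \quad $\lambda_t(a)\gets\big(\eta_t\ind{a_t=a}Y_t(r_t,s_{t+1})+\kappa\eta_t^2\big)/\pi_t(a)$ for all $a$
\State \quad $w_s(z,a)\gets w_s(z,a)\,e^{\lambda_t(a)}$ for all $z\in\cO_s(h_t)$ and all $a$
\State Report the transition to the local model
\State \textbf{if} $\sum_{i\le t}(g-r_i)>\Lambda\sqrt n$ \textbf{then return} failure
\EndFor
\State \textbf{return} success
\end{algorithmic}
\end{algorithm}

The only link between the states is the following notion.

\begin{definition}\label{def:track}
A tuple of guesses $(z_s)_{s\in[S]}$ \emph{tracks} $\theta\in\cH$ in a run if, at all times in the run and for all $h\in\cH$,
\[
s\in\arg\max_{s'}\big(\theta(s')-h(s')\big)\quad\Longrightarrow\quad z_s\in\cO_s(h).
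\]
A local model is \emph{valid} if, in each run, every $\theta\in\cH$ is tracked by some tuple and there are at most $SL$ surprises.
\end{definition}

Sections~\ref{sec:plan} and~\ref{sec:bet} analyze the two phases for any valid local model. Section~\ref{sec:sets} builds the models, and Section~\ref{sec:target} chooses the targets.

\section{Planning with inconsistent weights}\label{sec:plan}

\begin{algorithm}[t]
\caption{$\textsc{Plan}$}\label{alg:plan}
\begin{algorithmic}[1]
\Loop
\State $h\gets(N,\dots,N)$, and $C_s\gets\emptyset$ for all $s$
\While{$h\in\cH$ and some state $s$ has $p_s(h)<2\alpha$}
\State pick such an $s$, set $C_s\gets\cO_s(h)$, and then set $h(s)\gets h(s)-1$
\EndWhile
\State \textbf{if} $h\in\cH$ \textbf{then return} $h$
\State \textbf{Promotion:} double $w_s(z,a)$ for all $s$, all $z\in C_s$ and all $a$
\EndLoop
\end{algorithmic}
\end{algorithm}

The tables evolve separately, so there may be no potential that wakes enough weight in all of them. Algorithm~\ref{alg:plan} looks for one by lowering coordinates from the top of the box. If it leaves the box, it doubles at each state the guesses that were awake just before the \emph{last} decrement of that state, and starts again.

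\begin{theorem}\label{th:plan}
For a valid local model, every promotion has the following two effects.
\begin{enumerate}
\item It increases $\sum_s\ln\bar w_s$ by at most $1/2$.
\item For every tuple $(z_s)$ that tracks some potential, there is a state $s$ at which it doubles all the weights $w_s(z_s,\cdot)$.
\end{enumerate}
Moreover, Algorithm~\ref{alg:plan} terminates, and its output satisfies $p_s(h)\ge2\alpha$ for all $s$.
\end{theorem}

A pass may decrement a state about $\sqrt T$ times, and the union of the corresponding awake sets may be heavy. The theorem says that the last set of each state is enough. Since $\ln2>1/2$, a promotion always increases the product, over the states, of the relative weights of the correct guesses.

\section{Betting on local guesses}\label{sec:bet}

We now show that a run can fail only if the correct guesses lose their bets. Fix a run and a time in it. Let $\cT(s,z)$ be the set of rounds so far with $s_t=s$ and $z\in\cO_s(h_t)$.

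A \emph{test} $f$ is a sequence of functions $f_t:[0,1]\times[S]\to[-1,1]$, each fixed before $a_t$ is drawn. The score $Y$ is a test. Define
\begin{gather*}
\widehat G_f(s,z,a)=\sum_{t\in\cT(s,z)}\eta_t\frac{\ind{a_t=a}}{\pi_t(a)}f_t(r_t,s_{t+1}),\qquad
G_f(s,z,a)=\sum_{t\in\cT(s,z)}\eta_t\,\E_{\cM(s,a,b_t)}[f_t],\\
\sigma(s,z,a)=L+\sum_{t\in\cT(s,z)}\frac{\eta_t^2}{\pi_t(a)},\qquad
\xi_t=\frac{|\rho_t(a_t)-\pi_t(a_t)|+4\eta}{\pi_t(a_t)} .
\end{gather*}
For each pair $(s,z)$, the local model may name up to $2S(S+1)$ \emph{auxiliary tests}.

\begin{lemma}\label{lem:clean}
Consider any sequence of at most $T$ runs. With probability at least $1-\delta$, the following holds at all times in all runs. First, $\sum_t\xi_t\le16\eta An+3L$. Second,
\[
\widehat G_f(s,z,a)\ge G_f(s,z,a)-\sigma(s,z,a)
\]
for all $s,z,a$, both for $f=Y$ and for every auxiliary test $f$ of $(s,z)$.
\end{lemma}

We call this the clean event $\cE$. It covers all guesses at once, which is why the certificate may be chosen in hindsight. A tuple $(z_s)$ is \emph{sound} at a given time if there is a stationary policy $\mu$ with
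\begin{equation}\label{eq:sound}
\sum_a\mu(a|s)\Big(G_Y(s,z_s,a)+(\kappa-1)\,\sigma(s,z_s,a)\Big)\ge0\qquad\forall s\in[S].
\end{equation}

\begin{theorem}\label{th:bet}
Suppose that the local model is valid and that $\cE$ holds. Then $\textsc{Run}(g,n)$ makes $O(SL+n)$ promotions. If some tuple tracks a potential and is sound after round $\tau$, then
\[
\sum_{t\le\tau}(g-r_t)\le\Lambda\sqrt n ,
\]
and hence the run does not fail in round $\tau$.
\end{theorem}

The proof uses the choice $\eta_t=\eta\alpha/p_{s_t}(h_t)$, under which every round stakes the same fraction $\alpha\eta$ of the weight of its state. The scores therefore enter $\sum_s\ln\bar w_s$ with equal coefficients, and the potential differences telescope along the trajectory. No mixing property is involved.

\section{How to build the sets $\cO_s(h)$}\label{sec:sets}

A local model should have few guesses, and the tuple that tracks the rounded bias should be sound whenever the target is achievable. We give one construction for each kind of structure.

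\subsection{How to use a small degree}\label{sec:sparse}

Each state $s$ lists its successors $s^{(1)},s^{(2)},\dots$ in the order in which they are first observed. Next states that are not yet on the list are unexpected. A guess predicts the difference in bias along each outgoing edge:
\[
\cZ_s=\{-N,\dots,N\}^\Gamma,\qquad
\cO_s(h)=\big\{z:\ z(i)\le h(s^{(i)})-h(s)\ \text{ for every listed }s^{(i)}\big\}.
\]
We take $\kappa=1$ and use no auxiliary tests.

\begin{lemma}\label{lem:sparse}
In a game of degree $\Gamma$ this model is valid. On $\cE$, for every certificate, no run with $g\le g^\circ-\eps$ fails.
\end{lemma}

\subsection{How to use a small rank}\label{sec:rank}

With dense transitions, the bias matters for the pair $(s,a)$ only through a projection on $\cL_{s,a}$. The learner cannot estimate this space in advance, since the opponent decides which part of it to reveal. We learn it from failed runs instead.

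Each pair $(s,a)$ stores a list of vectors in $\R^S$, initially empty. Form the matrix with these vectors as columns, and let $U_{s,a}\in\R^{S\times k}$ consist of its top $k$ left singular vectors, completed to $k$ orthonormal columns if necessary. Let $\Pi^\perp_{s,a}=I-U_{s,a}U_{s,a}^\top$. The lists do not change during a run.

A guess $z$ consists of $q$ actions $a^1,\dots,a^q$ and $q$ integer vectors $c^1,\dots,c^q\in\{-N',\dots,N'\}^k$, where $N'=\lceil\sqrt SN\rceil$. It belongs to $\cO_s(h)$ if the following linear system in $y$ is feasible:
\begin{equation}\label{eq:lp}
y\in[-N,N]^S,\qquad y\le h-h(s)\one,\qquad\|U_{s,a^i}^\top y-c^i\|_\infty\le\tfrac12\quad\forall i\in[q].
\end{equation}
No state is unexpected. We take
\[
\bar m=4k\log_2T,\qquad\kappa=1+S^{3/2}\big(2\sqrt{\bar m}+3\big).
\]

We next describe how the lists grow. Fix $(s,z,a)$. For $t\in\cT(s,z)$, let $y_t$ be a solution of~\eqref{eq:lp} with $h=h_t$, selected by a fixed rule. Put $\beta_t^0=1$ and $\beta_t^j=y_t(j)/N$ for $j\in[S]$. Writing $e_{s'}$ for the basis vectors of $\R^S$, define for $j=0,\dots,S$
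\[
\hat x^j(s,z,a)=\frac1{\sqrt S\,\sigma(s,z,a)}\sum_{t\in\cT(s,z)}\eta_t\beta_t^j\frac{\ind{a_t=a}}{\pi_t(a)}\,e_{s_{t+1}} .
\]
This vector is \emph{new} if $\|\Pi^\perp_{s,a}\hat x^j(s,z,a)\|_2>2\sqrt m+2$, where $m$ is the current length of the list of $(s,a)$. If there is a new vector at the end of a failed run, we append one such vector to its list. We call this a \emph{refinement}. The auxiliary tests of $(s,z)$ are $f_t(r,s')=\pm\beta_t^j\ind{s'=i}$, for $0\le j\le S$ and $i\in[S]$.

\begin{lemma}\label{lem:rank}
In a game of rank $k$ this model is valid. On $\cE$ the following hold.
\begin{enumerate}
\item No list ever has more than $\bar m$ vectors.
\item For every certificate with support $q$, every failed run with $g\le g^\circ-(1+\sqrt k)\eps$ is followed by a refinement.
\end{enumerate}
\end{lemma}

A rarely played action yields a noisy estimate, so a missing direction may go unnoticed. The bonus $\kappa\eta_t^2/\pi_t(a)$ compensates its guesses for any error of that size.

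\section{Adaptive targets}\label{sec:target}

It remains to choose $g$. Binary search is not available, because a run may succeed with a target above the value when the opponent is generous. We therefore lower the target in small steps, as in Algorithm~\ref{alg:main}. We call one iteration of its outer loop a \emph{stage}.

There may be about $\sqrt T/\Lambda$ stages, so we cannot pay $\Lambda\sqrt T$ for each. Doubling the run length makes the cost of a stage scale with the square root of its own duration. A stage whose target exceeds the value by $d$ then costs only $O(\Lambda^2/d)$.

\begin{algorithm}[t]
\caption{Main algorithm, stopped after $T$ rounds in total}\label{alg:main}
\begin{algorithmic}[1]
\State $g\gets1$ and $Q\gets\lceil\sqrt T/\Lambda\rceil$
\Loop
\State Call $\textsc{Run}(g,n)$ for $n=1,2,4,\dots$ until a run fails
\State \textbf{if} the local model admits a refinement \textbf{then} refine it \textbf{else} $g\gets g-1/Q$
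\EndLoop
\end{algorithmic}
\end{algorithm}

A run with $g=0$ cannot fail, so the target stays in $[0,1]$.

\begin{lemma}\label{lem:target}
Let $g^\circ\in[0,1]$ and $\eps'\ge0$. Suppose that Algorithm~\ref{alg:main} makes at most $J$ refinements, and lowers the target only when $g>g^\circ-\eps'$. Then
\[
Tg^\circ-\sum_{t\in[T]}r_t\le\eps'T+\Lambda\sqrt T\Big(9+8\ln T+4\sqrt{J+1}\Big).
\]
\end{lemma}

\section{Putting everything together}\label{sec:together}

Let $\iota=\ln(SAT/\delta)$. Combining Lemma~\ref{lem:target} with each of the two local models gives our main results.

\begin{theorem}\label{th:sparse}
In a game of degree $\Gamma$, run Algorithm~\ref{alg:main} with the model of Section~\ref{sec:sparse}. Against any opponent, with probability at least $1-\delta$, the running time is $T^{O(\Gamma)}\mathrm{poly}(S,A,\iota)$ and
\[
R_T=O\big(DS\sqrt{\Gamma AT}\,\iota^{3/2}\big)
\]
simultaneously for all certificates.
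\end{theorem}

\begin{theorem}\label{th:rank}
In a game of rank $k$, run Algorithm~\ref{alg:main} with the model of Section~\ref{sec:rank}. Against any opponent, with probability at least $1-\delta$, the running time is $(SAT)^{O(kq)}\mathrm{poly}(\iota)$ and
\[
R_T=O\big(DS^3A\sqrt{k^3qT}\,\iota^2\big)
\]
simultaneously for all certificates with support $q$. In particular, in every game we obtain $R_T=O(DS^3AB^2\sqrt T\,\iota^2)$ against all certificates, in time $(SAT)^{O(B^2)}\mathrm{poly}(\iota)$.
\end{theorem}

Theorem~\ref{th:rank} also covers average-reward robust MDPs, where the opponent picks a law separately for each action from an unknown uncertainty set. There the maximum in the Shapley equation is attained by a single action, so $q=1$ suffices. The algorithm is then polynomial whenever the uncertainty in the transitions has bounded dimension.

An episodic game with a fixed initial state, $H$ steps and $S$ states in total fits our model with $T=HK$ and $D=H$, by linking the last step to the initial state. For bounded degree, Theorem~\ref{th:sparse} gives $\tO(H^{3/2}S\sqrt{AK})$ regret in polynomial time. This has the same form as the bound of~\cite{LLRZ26}.

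\subsection{Tightness for bounded degree}

One might hope that a small degree also reduces the factor $S$ to $\sqrt S$, the order of the lower bound for MDPs~\cite{JOA10}. This is impossible, whatever the running time.

\begin{proposition}\label{prop:lower}
There is a constant $c>0$ such that the following holds for infinitely many $S$, all $A\ge2$ and all $T\ge S^4A$. For every learner there are an opponent and a game of degree $3$, whose Shapley equation has a solution with span at most $4$, such that
\[
\E\Big[Tg^\star-\sum_{t\in[T]}r_t\Big]\ge c\,\frac{S\sqrt{AT}}{\ln^2S}.
\]
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem{AK25} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
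\bibitem{BT02} R.~I. Brafman and M.~Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.
\bibitem{BCDGR11} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design}, 38(2), 2011.
\bibitem{CLY24} X.~Chen, Y.~Li, and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In \emph{STOC}, 2024.
\bibitem{C95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem{FSSW97} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. In \emph{STOC}, 1997.
\bibitem{JJN24} M.~Jafarnia-Jahromi, R.~Jain, and A.~Nayyar. A Bayesian learning algorithm for unknown zero-sum stochastic games with an arbitrary opponent. In \emph{AISTATS}, 2024.
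\bibitem{JOA10} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{L88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{LLRZ26} J.~Liu, H.~Luo, L.~J. Ratliff, and Z.~Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
\bibitem{LLZR26} J.~Liu, H.~Luo, Z.~Zhang, and L.~J. Ratliff. Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.
\bibitem{TWYS21} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. In \emph{ICML}, 2021.
\bibitem{WHL17} C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In \emph{NeurIPS}, 2017.
\bibitem{XCWY20} Q.~Xie, Y.~Chen, Z.~Wang, and Z.~Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In \emph{COLT}, 2020.
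\end{thebibliography}

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Episodic games.}
When the opponent's actions are observed, optimistic value iteration has $\tO(\sqrt K)$ regret in polynomial time~\cite{XCWY20}. When they are hidden, competing with the best policy in hindsight requires regret that is linear in $K$ or exponential in $H$~\cite{TWYS21}. This is the reason for using the value as a benchmark. Liu, Luo, Zhang and Ratliff~\cite{LLZR26} introduce the empirical Nash value. They give efficient algorithms whose regret ranges from $\sqrt K$ to $K^{2/3}$ as the opponent becomes less stationary.

\paragraph{Weights on candidate values.}
Appel and Kosoy~\cite{AK25} estimate a robust model with a market of bettors, in which a correct hypothesis cannot keep losing. Our weights play a similar role. The algorithm of~\cite{LLRZ26} also maintains a collection of candidate predictions of future losses. Chen, Li and Yannakakis~\cite{CLY24} find fixed points of $\ell_\infty$-contractions with few queries. They eliminate candidates according to the coordinate in which these differ most from the query, and Definition~\ref{def:track} rests on the same geometric fact. Their candidate set is exponentially large. Theorem~\ref{th:plan} is what allows us to work with small separate tables.

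\paragraph{Other tools.}
Guesses that bet only when awake are specialists in the sense of~\cite{FSSW97}. The estimator with a variance bonus is that of EXP3.P~\cite{ACFS02}. Doubling a light set that is known to contain something relevant is the promotion step of Winnow~\cite{L88} and of Clarkson's algorithm~\cite{C95}. The inner loop of the planner is a monotone value iteration of the kind used for mean-payoff games~\cite{BCDGR11}. Refinements are counted by the determinant argument familiar from linear bandits~\cite{APS11}.

\section{Proofs omitted from Section~\ref{sec:plan}}

\begin{proof}[Proof of Theorem~\ref{th:plan}]
The weights do not change during a pass of the while loop. Hence each set $C_s$ carries less than a fraction $2\alpha$ of $\bar w_s$, and a promotion increases $\sum_s\ln\bar w_s$ by at most $S\ln(1+2\alpha)\le1/2$.

For the second claim, let $(z_s)$ track $\theta$, and consider a pass that ends in a promotion. Follow the integer
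\[
\phi=\max_{s'}\big(\theta(s')-h(s')\big)
\]
along the pass. Initially $\phi\le0$, because $\theta\le N$. At the end $\phi\ge1$, because some coordinate of $h$ equals $-1$ and $\theta\ge0$. A decrement of state $s$ raises $\phi$ by one if $s$ attains the maximum just before the decrement, and otherwise leaves $\phi$ unchanged.

Consider the last decrement that raises $\phi$. Let $s$ be its state and let $h\in\cH$ be the potential just before it. Then $s\in\arg\max(\theta-h)$, so $z_s\in\cO_s(h)$. After this decrement $s$ still attains the maximum, and it continues to do so since $\phi$ no longer changes. A further decrement of $s$ would therefore raise $\phi$, so there is none. Thus $C_s=\cO_s(h)$ at the end of the pass, and all the weights $w_s(z_s,\cdot)$ are doubled.

Finally, a pass has at most $SN+1$ decrements. For a tuple that tracks some potential, the quantity $\sum_s\ln(\bar w_s/w_s(z_s,1))$ is finite and nonnegative, and each promotion lowers it by at least $\ln2-1/2>0$. So the algorithm terminates. The property of its output is the exit condition of the while loop.
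\end{proof}

\section{Proofs omitted from Section~\ref{sec:bet}}

We write $Y_t$ for the realized score $Y_t(r_t,s_{t+1})$. Since $\eta\le1/(4A\kappa)$ and $p_{s_t}(h_t)\ge\alpha$, in every round
\begin{equation}\label{eq:basic}
\eta_t\le\eta,\qquad\pi_t(a)\ge2\eta,\qquad\rho_t(a)\le2\pi_t(a),\qquad\|\rho_t-\pi_t\|_1\le4\eta A .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Condition on the history at the start of a run.

Fix $s,z,a$ and a test $f$. Let $X_t$ be the contribution of round $t$ to $\widehat G_f(s,z,a)$, and let $v_t$ be its contribution to $\sigma(s,z,a)$. The contribution to $G_f(s,z,a)$ is $\E_tX_t$. By~\eqref{eq:basic} we have $|X_t|\le1/2$, and also $\E_tX_t^2\le v_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_te^{-X_t}\le\exp(-\E_tX_t+v_t).
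\]
Hence $\exp\big(\sum_t(\E_tX_t-X_t-v_t)\big)$ is a supermartingale. Outside an event of probability $e^{-L}$, we get $G_f-\widehat G_f\le\sigma$ at all times.

By~\eqref{eq:basic}, $\xi_t\in[0,3]$ and $\E_t\xi_t=\|\rho_t-\pi_t\|_1+4\eta A\le8\eta A$. Since $e^x\le1+2x$ on $[0,1]$, we have $\E_te^{\xi_t/3}\le e^{16\eta A/3}$. So $\sum_t\xi_t\le16\eta An+3L$ outside an event of probability $e^{-L}$.

Each run involves at most $SZA(1+2S(S+1))+1\le6S^3AZ$ such events. A union bound over at most $T$ runs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bet}]
Fix a round $\tau\le n$ of the run. Let $\nu$ be the number of promotions so far, and let $\Phi=\sum_s\ln\bar w_s$ after round $\tau$.

\emph{Step 1: one round.}
Round $t$ multiplies the total awake weight at $s_t$ by $F_t=\sum_a\rho_t(a)e^{\lambda_t(a)}$. By~\eqref{eq:basic}, $\eta_t/\pi_t(a)\le1/2$ and $\kappa\eta_t^2/\pi_t(a)\le1/8$, so $|\lambda_t(a)|\le1$. Using $\rho_t\le2\pi_t$ and $(x+y)^2\le2x^2+2y^2$,
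\begin{align*}
\sum_a\rho_t(a)\lambda_t(a)&\le\eta_tY_t+\eta_t\frac{|\rho_t(a_t)-\pi_t(a_t)|}{\pi_t(a_t)}+2A\kappa\eta_t^2,\\
\sum_a\rho_t(a)\lambda_t(a)^2&\le\frac{4\eta_t^2}{\pi_t(a_t)}+\frac12A\kappa\eta_t^2 .
\end{align*}
Also $\sum_a\rho_t(a)\lambda_t(a)\ge-2\eta$. The inequalities $1+x\le e^x\le1+x+x^2$ now give
\begin{equation}\label{eq:F}
1-2\eta\le F_t\le1+\eta_t\big(Y_t+\xi_t+3A\kappa\eta\big).
\end{equation}

\emph{Step 2: upper bound on $\Phi$.}
Let $p=p_{s_t}(h_t)$ before the update, so that $p\eta_t=\alpha\eta$. The update changes $\ln\bar w_{s_t}$ by
\[
\ln\big(1+p(F_t-1)\big)\le\alpha\eta\big(Y_t+\xi_t+3A\kappa\eta\big).
\]
Initially $\ln\bar w_s\le\ln(AZ)\le L$. By Theorem~\ref{th:plan} and the bound on $\sum_t\xi_t$,
\begin{equation}\label{eq:upper}
\Phi\le SL+\frac\nu2+\alpha\eta\Big(\sum_{t\le\tau}Y_t+19A\kappa\eta n+3L\Big).
\end{equation}

\emph{Step 3: lower bound on $\Phi$.}
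Let $(z_s)$ track a potential, and let $d_s$ be the number of times that $z_s$ was doubled at $s$. By Theorem~\ref{th:plan}, $\sum_sd_s\ge\nu$. For every action $a$, omitting the arguments $(s,z_s,a)$, the update rule and $\cE$ give
\begin{equation}\label{eq:lower}
\ln\bar w_s\ge\ln w_s(z_s,a)=d_s\ln2+\widehat G_Y+\kappa(\sigma-L)\ge d_s\ln2+G_Y+(\kappa-1)\sigma-\kappa L .
\end{equation}

We first bound $\nu$. A tracking tuple exists by validity. Take $a=1$ in~\eqref{eq:lower}, and use $\sigma\ge L$ and $\sum_sG_Y(s,z_s,1)\ge-\eta n$. This yields $\Phi\ge\nu\ln2-\eta n-SL$. Comparing with~\eqref{eq:upper}, and recalling that $A\kappa\eta\le1/4$, we get $\nu=O(SL+n)$.

Now suppose that the tuple is sound. Average~\eqref{eq:lower} over $a\sim\mu(\cdot|s)$ and sum over $s$, to get $\Phi\ge\nu\ln2-\kappa SL$. Together with~\eqref{eq:upper} and $\alpha=1/(4S)$, this gives
\begin{equation}\label{eq:scores}
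-\sum_{t\le\tau}Y_t\le\frac{8\kappa S^2L}\eta+19A\kappa\eta n+3L .
\end{equation}

\emph{Step 4: telescoping.}
After a call to the planner, every awake fraction is at least $2\alpha$. A round that is not a surprise changes only the fraction $p$ at $s_t$. By~\eqref{eq:F}, its new value is
\[
\frac{pF_t}{pF_t+1-p}\ge p\min\{1,F_t\}\ge p(1-2\eta).
\]
A new call requires some fraction to drop below $\alpha$. So between two calls there is either a surprise or a stretch of more than $1/(4\eta)$ rounds, and there are at most $1+SL+4\eta n$ calls.

While the potential is fixed, the terms $\eps(h_t(s_{t+1})-h_t(s_t))$ telescope to at most $D$. In a surprise, $\Delta_t(s_{t+1})$ exceeds this term by at most $2D$. Hence
\[
\sum_{t\le\tau}\Delta_t(s_{t+1})\le4DSL+4D\eta n .
\]
We have $g-r_t=-2DY_t+\Delta_t(s_{t+1})$. Using~\eqref{eq:scores} and $\eta\le1/4$, we obtain
\[
\sum_{t\le\tau}(g-r_t)\le\frac{19D\kappa S^2L}\eta+42D\kappa A\eta n .
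\]
If $\eta=S\sqrt{L/(An)}$, the right side is $61D\kappa S\sqrt{ALn}\le\Lambda\sqrt n$. Otherwise $\sqrt n<4\kappa S\sqrt{AL}$, and the left side is at most $n\le\Lambda\sqrt n$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:sparse}: How to use a small degree}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Every surprise adds an entry to a list, so there are at most $S\Gamma$ surprises. Moreover $L\ge\Gamma\ln(2N+1)\ge\Gamma$.

Given $\theta\in\cH$, set $z_s(i)=\theta(s^{(i)})-\theta(s)$ for every successor that is listed by the end of the run, and set the other coordinates to $0$. If $s\in\arg\max(\theta-h)$, then $\theta(s')-\theta(s)\le h(s')-h(s)$ for all $s'$. Hence $z_s\in\cO_s(h)$, whichever successors are listed at that moment. So the tuple tracks $\theta$, and the model is valid.

Now let $\theta$ be the rounded bias of a certificate, let $g\le g^\circ-\eps$, and let $t\in\cT(s,z_s)$. Then
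\[
\Delta_t(s')\ge\eps\big(\theta(s')-\theta(s)\big)\qquad\forall s'\in[S].
\]
For a listed $s'$ this holds because $z_s$ is awake. For an unlisted $s'$ it holds because $\Delta_t(s')=\eps N$. By~\eqref{eq:rounded},
\[
\sum_a\mu(a|s)\,\E_{\cM(s,a,b_t)}[Y_t(r,s')]\ge\frac{g^\circ-\eps-g}{2D}\ge0 .
\]
Multiplying by $\eta_t$ and summing over $\cT(s,z_s)$ gives~\eqref{eq:sound} at all times. By Theorem~\ref{th:bet}, the run does not fail.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:rank}: How to use a small rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\emph{Validity.}
There are no surprises. Given $\theta\in\cH$, write $\omega_s=\theta-\theta(s)\one\in[-N,N]^S$. Form $z_s$ from any actions $a^1,\dots,a^q$, taking for $c^i$ a nearest integer vector to $U_{s,a^i}^\top\omega_s$. This is a legal guess, since $\|\omega_s\|_2\le\sqrt SN$. If $s\in\arg\max(\theta-h)$, then $y=\omega_s$ solves~\eqref{eq:lp}. So the tuple tracks $\theta$.

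\emph{Accuracy of the estimates.}
Define the noiseless version of $\hat x^j$ by
\[
x^j(s,z,a)=\frac1{\sqrt S\,\sigma(s,z,a)}\sum_{t\in\cT(s,z)}\eta_t\beta_t^jP(s,a,b_t).
\]
On $\cE$, the auxiliary tests show that each coordinate of $\hat x^j-x^j$ is at most $1/\sqrt S$ in absolute value. Since $\sigma\ge1$ and $|\eta_t\beta_t^j|\le1$, we conclude that
\begin{equation}\label{eq:x}
\|\hat x^j-x^j\|_2\le1,\qquad x^j\in\cL_{s,a},\qquad\|x^j\|_2\le T .
\end{equation}

\emph{Length of the lists.}
Fix $(s,a)$ and drop it from the notation. Let the columns of $\widehat X$ be the $m$ stored vectors, and let those of $X$ be their noiseless versions. By~\eqref{eq:x}, $X$ has rank at most $k$, and $\|\widehat X-X\|\le\sqrt m$ in operator norm. The norm $\|\Pi^\perp\widehat X\|$ is the distance from $\widehat X$ to the matrices of rank at most $k$. It is therefore at most $\sqrt m$, and so $\|\Pi^\perp X\|\le2\sqrt m$.

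Let $\hat x$ be a candidate vector with noiseless version $x$, and suppose that $x^\top(I+XX^\top)^{-1}x\le1$. Put $v=(I+XX^\top)^{-1}x$. Then $x=X(X^\top v)+v$ and $\|X^\top v\|_2^2+\|v\|_2^2\le1$. Hence
\[
\|\Pi^\perp\hat x\|_2\le\|\Pi^\perp x\|_2+1\le2\sqrt m+2,
\]
and $\hat x$ is not new.

Thus every appended vector has $x^\top(I+XX^\top)^{-1}x>1$, and it at least doubles $\det(I+XX^\top)$. There are at most $T$ runs, so $m\le T$, and this determinant is at most $(1+mT^2)^k\le T^{4k}$. It follows that $m\le4k\log_2T=\bar m$.

\emph{Failures lead to refinements.}
Fix a certificate with support $q$ and rounded bias $\theta$. Consider a run with $g\le g^\circ-(1+\sqrt k)\eps$, and suppose that it fails while no vector is new. Then~\eqref{eq:x} and the previous paragraph give
\begin{equation}\label{eq:residual}
\|\Pi^\perp_{s,a}x^j(s,z,a)\|_2\le2\sqrt{\bar m}+3\qquad\forall s,z,a,j .
\end{equation}
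Take the tracking tuple built above, with $a^1,\dots,a^q$ covering the support of $\mu(\cdot|s)$. We show that it is sound at the time of failure, which contradicts Theorem~\ref{th:bet}.

Fix $s$, a round $t\in\cT(s,z_s)$, and an action $a$ in the support. Write $P=P(s,a,b_t)$. Both $U_{s,a}^\top y_t$ and $U_{s,a}^\top\omega_s$ are within $1/2$ of the same integer vector in every coordinate, so $\|U_{s,a}^\top(y_t-\omega_s)\|_2\le\sqrt k$. Since $P\ge0$ and $\|P\|_2\le1$,
\[
\langle P,h_t-h_t(s)\one\rangle\ge\langle P,y_t\rangle\ge\langle P,\omega_s\rangle-\sqrt k+\langle\Pi^\perp_{s,a}P,\,y_t-\omega_s\rangle .
\]
Combine this with~\eqref{eq:rounded}, the assumption on $g$, and $\eps/D=1/N$. We get
\begin{equation}\label{eq:perround}
\sum_a\mu(a|s)\,\E_{\cM(s,a,b_t)}[Y_t(r,s')]\ge\sum_a\mu(a|s)\,\frac{\langle\Pi^\perp_{s,a}P(s,a,b_t),\,y_t-\omega_s\rangle}{2N}.
\end{equation}
For a fixed $a$, write $x^j$ and $\sigma$ for their values at $(s,z_s,a)$. Then
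\begin{align*}
\sum_{t\in\cT(s,z_s)}\eta_t\frac{\langle\Pi^\perp_{s,a}P(s,a,b_t),\,y_t-\omega_s\rangle}{2N}
&=\frac{\sqrt S\,\sigma}2\bigg(\sum_{j\in[S]}\big(\Pi^\perp_{s,a}x^j\big)(j)-\Big\langle\Pi^\perp_{s,a}x^0,\frac{\omega_s}N\Big\rangle\bigg)\\
&\ge-\frac{\sqrt S\,\sigma}2\big(S+\sqrt S\big)\big(2\sqrt{\bar m}+3\big)\\
&\ge-(\kappa-1)\sigma ,
\end{align*}
where the first inequality uses~\eqref{eq:residual}. Multiplying~\eqref{eq:perround} by $\eta_t$ and summing over $\cT(s,z_s)$ therefore gives~\eqref{eq:sound}.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:target}}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
If $\Lambda\ge\sqrt T$, the bound is at least $T$ and there is nothing to prove. Otherwise $\sqrt T/\Lambda\le Q\le2\sqrt T/\Lambda$, and $Q\le T$.

Let stage $j$ have target $g_j$ and $T_j\ge1$ rounds. Let $n$ be the parameter of its last nonempty run. The earlier runs of the stage took $n-1$ rounds, so $n\le T_j$. By the stopping rule, a run with parameter $n'$ has $\sum_t(g_j-r_t)\le\Lambda\sqrt{n'}$, with an extra $1$ if it fails. Summing the geometric series,
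\[
\sum_{t\text{ in stage }j}(g_j-r_t)\le\frac{\Lambda\sqrt{T_j}}{1-2^{-1/2}}+1\le4\Lambda\sqrt{T_j}.
\]

Put $d_j=g_j-(g^\circ-\eps')+1/Q$. The target starts at $1$ and is lowered only when it exceeds $g^\circ-\eps'$, so $d_j>0$ for all $j$. Therefore
\[
Tg^\circ-\sum_tr_t\le\Big(\eps'+\frac1Q\Big)T+\sum_j\Big(4\Lambda\sqrt{T_j}-d_jT_j\Big).
\]
The stages that end by lowering the target have distinct targets on a grid of step $1/Q$, all above $g^\circ-\eps'$. There are at most $Q$ of them, and the $i$-th smallest of their values $d_j$ is at least $i/Q$. Each contributes at most $4\Lambda^2/d_j$, so together they contribute at most
\[
4\Lambda^2Q(1+\ln Q)\le8\Lambda\sqrt T(1+\ln T).
\]
There are at most $J+1$ other stages. By Cauchy--Schwarz they contribute at most $4\Lambda\sqrt{(J+1)T}$. Finally, $T/Q\le\Lambda\sqrt T$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:together}}

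\begin{proof}[Proof of Theorems~\ref{th:sparse} and~\ref{th:rank}]
We work on $\cE$, which has probability at least $1-\delta$ and does not depend on the certificate. Note that $\eps T\le D\sqrt T$.

\emph{Regret for degree $\Gamma$.}
Here $Z=(2N+1)^\Gamma$, $L=O(\Gamma\iota)$ and $\kappa=1$, so $\Lambda=O(DS\sqrt{\Gamma A\iota})$. By Lemma~\ref{lem:sparse}, we may apply Lemma~\ref{lem:target} with $\eps'=\eps$ and $J=0$. This gives the stated bound.

\emph{Regret for rank $k$.}
Here $Z=(A(2N'+1)^k)^q$, $L=O(kq\iota)$ and $\kappa=O(S^{3/2}\sqrt{k\iota})$, so $\Lambda=O(DS^{5/2}k\sqrt{qA}\,\iota)$. By Lemma~\ref{lem:rank}, we may apply Lemma~\ref{lem:target} with $\eps'=(1+\sqrt k)\eps$ and $J=SA\bar m=O(SAk\iota)$. This gives the stated bound. For the last sentence of Theorem~\ref{th:rank}, take $k=\min\{B,S\}$ and $q=B$.

\emph{Running time.}
There are at most $T$ runs, each with $n\le T$. By Theorem~\ref{th:bet}, a run makes $O(SL+T)$ passes of the planner, and each pass has at most $SN+1$ decrements. A decrement, a round, or a search for a new vector costs $Z\cdot\mathrm{poly}(S,A,T,\ln Z)$ by enumerating the guesses. This includes solving~\eqref{eq:lp} for each guess. The total is $Z\cdot\mathrm{poly}(S,A,T,L)$.
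\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The opponent will present a sequence of fresh bandit problems on the same set of states.

\emph{The graph.}
Let $d\ge3$ and $M=2^d$. Play proceeds in cycles of $H=2d+1$ rounds, starting at the root of a binary tree of depth $d$. The opponent steers through the tree to one of $M$ \emph{sources} $(0,x)$, $x\in\{0,1\}^d$.

The learner then crosses a butterfly network. At node $(i,x)$ with $i<d$, the parity of its action overwrites bit $i+1$ of $x$, and play moves to level $i+1$. The nodes at level $d$ are \emph{leaves}. Each source is joined to each leaf by exactly one path, and each node lies on exactly $M$ of these $M^2$ paths. There is also a \emph{dead chain} $(1,\bot),\dots,(d,\bot)$ with no rewards. From level $d$, play returns to the root. Thus $S=\Theta(Md)$.

\emph{The random game.}
Set
\[
J=\Big\lfloor\frac M{2d+2}\Big\rfloor,\qquad n=\Big\lfloor\frac T{HJ}\Big\rfloor,\qquad\zeta=\frac18\sqrt{\frac{MA}n},\qquad c_j=\frac34-j\zeta .
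\]
Since $HJ\le M$ and $T\ge M^4A$, we have $J\zeta\le1/2$. So $c_j$ and $c_j+\zeta$ lie in $[1/4,3/4]$ for $j\in[J]$.

We draw disjoint paths $\gamma_1,\dots,\gamma_J$ in order. At step $j$, the earlier paths meet at most $J(d+1)M\le M^2/2$ paths. Hence some source has at least $M/2$ paths that avoid them. Let $x_j$ be the first such source. Draw $\gamma_j$ uniformly among those paths, and draw an action $a^\star_j$ uniformly from $[A]$.

The opponent's actions are $b\in[J]$. At a node of $\gamma_j$, any action $b>j$ has the same effect as $b=j$. Subject to this convention, action $b$ acts as follows.
\begin{itemize}
\item In the tree, it moves towards $x_b$ if possible, otherwise towards another $x_j$ if possible, and otherwise arbitrarily.
\item In the butterfly, it redirects to the dead chain every transition into $\gamma_1\cup\dots\cup\gamma_{b-1}$.
\item At a leaf, the reward is Bernoulli with mean $c_b$. The exception is action $a^\star_b$ at the leaf of $\gamma_b$, which has mean $c_b+\zeta$.
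\end{itemize}
Source $x_j$ pays $1-c_j$, and all other rewards are zero. The game has degree $3$.

\emph{The value.}
Every cycle passes through some $x_j$. From there the learner can follow $\gamma_j$, whose edges are never redirected. At its leaf, action $a^\star_j$ has mean at least $c_j+\zeta$ against every $b$, because $c_b\ge c_j+\zeta$ for $b<j$.

Let $V(s)\in[0,2]$ be the value of the rest of the cycle from $s$, defined by backward induction. We have shown that $V(\mathrm{root})\ge1+\zeta$. Put $g^\star=V(\mathrm{root})/H$, and let $\ell(s)$ be the number of rounds left in the cycle at $s$, counting the current one. Then $g^\star$ and $u(s)=2+V(s)-\ell(s)g^\star\in[0,4]$ solve the Shapley equation.

\emph{The regret.}
The opponent plays $b=j$ throughout the $j$-th block of $n$ cycles, and $b=J$ in the leftover rounds. Condition on the earlier draws $(\gamma_i,a^\star_i)_{i<j}$ and on the play before block $j$. The leaf of $\gamma_j$, together with $a^\star_j$, is then uniform over the $M'\ge MA/2\ge8$ reachable leaf--action pairs. A cycle has mean reward $1+\zeta$ if it uses this pair, and at most $1$ otherwise.

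We apply the argument of~\cite{ACFS02}. Let $n_i$ count the uses of pair $i$ in the block. Let $\E^i$ refer to the law in which $i$ is the good pair, and $\E^0$ to the law in which every pair has mean $c_j$. The divergence between the two Bernoulli laws is at most $6\zeta^2$. By the chain rule and Pinsker's inequality, $\E^in_i\le\E^0n_i+n\sqrt{3\zeta^2\,\E^0n_i}$. Averaging over $i$, the good pair is used at most
\[
\frac n{M'}+n\sqrt{\frac{3\zeta^2n}{M'}}\le\frac n8+\frac{\sqrt6\,n}8\le\frac n2
\]
times in expectation.

Each block thus contributes at least $\zeta n/2$ to the expected regret, and the leftover rounds contribute at least $-2$. The total is at least
\[
\frac J{16}\sqrt{MAn}-2=\Omega\Big(\frac Md\sqrt{AT}\Big)=\Omega\Big(\frac{S\sqrt{AT}}{\ln^2S}\Big).
\]
Some realization of the random game attains this average.
\end{proof}

\end{document}
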